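# Quantile Regression With Measurement Error: The Exact Minimax Risk Under Sequential Replication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replicate measurements of an error-prone covariate are usually spent on learning the error distribution. We study what quantile regression can achieve when the number of replicates of each subject may depend on the data. Suppose that the covariates are bounded, that one conditional quantile is linear, and that the conditional distribution function of the response has $s\ge2$ bounded derivatives. The replicates are conditionally independent, unbiased and nondifferential, with bounded moments of all orders and an otherwise unknown distribution. We give a sequential design and an asymptotically normal estimator with error of order $N^{-1/2}\log N$, where $N$ is the expected total number of measurements. For normal errors and a regular joint density of covariates and response, we determine the local minimax mean squared error over all adaptive designs, including its constant. It equals that of an optimally designed linear regression with $N$ observations and noise standard deviation $c\sigma\log N/(2s)$. Here $\sigma^2>0$ is the error variance of the linear index and $c=1.3069\ldots$. In that setting, root-$n$ estimation from $n$ subjects needs an average of order $\log^2n$ replicates per subject, and this order suffices. Preassigned designs cannot improve on the rate $N^{-s/(2s+1)}$. Our design measures a few subjects about $N^{1/s}$ times.

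**Keywords:** Measurement error; Minimax risk; Multilevel Monte Carlo; Quantile regression; Replicates; Sequential design; Square-root boundary

## 1. INTRODUCTION AND MOTIVATION

The regression quantiles of Koenker and Bassett (1978) are valued because they converge at the parametric rate without a model for the response distribution. Covariate measurement error threatens both properties. In linear mean regression, a few replicates are enough to remove the resulting bias (Carroll et al. 2006). In quantile regression the estimating function is discontinuous, and no equally simple correction is available.

Several corrections have been proposed. He and Liang (2000) assumed a common symmetric distribution for the response and covariate errors. Chesher (2017) used small-variance expansions, and Schennach (2008) used instruments. Wei and Carroll (2009) assumed linearity at every quantile level and solved joint estimating equations based on the distribution of the true covariate given its surrogate. They obtained asymptotic normality when the coefficient functions are splines with fixed knots, and conjectured that parametric rates may be lost when that distribution is estimated nonparametrically. Wang, Stefanski, and Zhu (2012) and Firpo, Galvao, and Song (2017) used corrected losses and deconvolution. For normal errors, deconvolution is known to be logarithmically slow in nonparametric regression (Fan and Truong 1993).

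These methods take the measurement plan as given. In the simulations of Wei and Carroll (2009), for instance, 100 pairs of replicates accompany 500 subjects and serve to estimate an error variance. We ask how accurately a regression quantile can be estimated if measurements are spent as well as possible.

The closest earlier work concerns nested simulation. Broadie, Du, and Moallemi (2011) concentrated inner samples on scenarios near a threshold. Giles and Haji-Ali (2019) combined this idea with multilevel Monte Carlo and estimated a tail probability to accuracy $\epsilon$ at cost $O(\epsilon^{-2}\log^2\epsilon)$. Crépey et al. (2024) obtained $O(\epsilon^{-2}|\log\epsilon|^{5/2})$ for a marginal quantile by stochastic approximation. Wang et al. (2022) compared one-stage and sequential sampling for a marginal median, over a class that is smooth only in a shrinking neighborhood of it. For the whole distribution of subject means under Wasserstein loss, preassigned designs are already rate optimal (arXiv:2612.50815). Our rate is the one suggested by Giles and Haji-Ali, and the multilevel mechanism is taken from that literature. What we add is a sharp efficiency bound for regression quantiles over all designs, a stopping rule that meets it, and a correction that makes the rule valid for unknown error distributions.

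We consider one level $\tau\in(0,1)$ and the model

$$\operatorname{pr}(y\le \mathbf x^\top\beta_0\mid \mathbf x)=\tau,\qquad \mathbf w_j=\mathbf x+\mathbf u_j,\quad j=1,2,\ldots \tag{1}$$

Subjects are independent and identically distributed. The first coordinate of $\mathbf x\in\mathbb R^p$ is the error-free constant 1, and the investigator decides how many of the $\mathbf w_j$ to observe. Let $\mathcal X$ be the support of $\mathbf x$, and put

$$\|\ell\|_{\mathcal X}=\max\{\ell^\top\gamma:\ |\mathbf x^\top\gamma|\le1\text{ for all }\mathbf x\in\mathcal X\}.$$

For normal errors with $\sigma^2=\operatorname{var}(\mathbf u_1^\top\beta_0)>0$, and under the regularity conditions of Section 4, we show that the local minimax root mean squared error for $\ell^\top\beta_0$ is asymptotic to

$$\frac{c\,\sigma\,\|\ell\|_{\mathcal X}}{2s}\cdot\frac{\log N}{\sqrt N},\qquad c=1.3069\ldots \tag{2}$$

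Neither $\tau$ nor the response density appears in (2). The estimator that approaches this bound uses no model for the errors. In a homoscedastic model the bound cannot be improved by knowing the distribution of $(\mathbf x,\mathbf w)$ and assuming linearity at all levels, as in the framework of Wei and Carroll.

Section 2 explains the stopping rule, and Section 3 gives the algorithm. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. SEQUENTIAL ESTIMATING EQUATIONS

### 2.1 Preliminaries and the Case That x Is Observed

For a trial value $\beta$, write $r=y-\mathbf x^\top\beta$. With $\operatorname{sgn}(0)=1$, the usual estimating function is

$$\mathbf x\{\tau-\tfrac12+\tfrac12\operatorname{sgn}(r)\}.$$

The factor $\mathbf x$ can be replaced by an average of separate replicates. The difficulty is the sign of $r$, about which we learn from the random walk

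$$S_t=\sum_{j=1}^t(y-\mathbf w_j^\top\beta),$$

whose drift is $r$.

### 2.2 Two Technical Challenges

First, determining the sign takes of order $r^{-2}$ replicates, and this has infinite expectation. Even with a cap $M$, the average cost is of order $\sqrt M$. A multilevel scheme avoids this cost by estimating the changes of sign between successive sample sizes on progressively smaller random subsets of subjects. The risk then depends on the product of cost and variance at each level, so a sharp result requires minimizing that product exactly.

Second, the optimal rule is derived for normal increments. The bias must nevertheless be about as small as $N^{-1/2}$ under every error distribution, including at levels that use few replicates. A normal approximation is not accurate enough for this. We need an exactly unbiased correction whose cost and variance are negligible.

### 2.3 The Continuous Case

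Define a rescaled Dawson function and its weighted derivative by

$$D(z)=e^{-z^2/2}\int_0^ze^{t^2/2}dt,\qquad \rho(z)=e^{z^2/2}D'(z).$$

Then $D'=1-zD$, $\rho(0)=1$ and $\rho'(z)=-\int_0^ze^{t^2/2}dt$. Hence $\rho$ has a unique positive zero $c=1.3069\ldots$, and

$$\max|D|=D(c)=1/c,\qquad b:=\int_0^ce^{t^2/2}dt=e^{c^2/2}/c .$$

This constant is known from square-root boundary problems for Brownian motion (Breiman 1967; Davis 1976). From now on set $\rho=0$ outside $(-c,c)$. Let

$$g(z)=\frac1{2b}\int_0^ze^{t^2/2}\,1\{|t|<c\}\,dt,$$

which equals $\operatorname{sgn}(z)/2$ for $|z|\ge c$.

Let $B_t$ be a Brownian motion with unit variance and drift $v$, and fix $R>1$. At time 1, continue with probability $\rho(B_1)$, and call this event $\mathcal E$. Put

$$T=\inf\{t\ge1:|B_t|\ge c\sqrt t\},\qquad G=\frac{B_T}{2b}\,1\{\mathcal E,\ T<R\}.$$

Lemma A.1 shows that, for every $v$,

$$E_vG=E_v\{g(B_R/\sqrt R)-g(B_1)\}. \tag{3}$$

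It also gives the integrated cost and second moment

$$\int E_v(T\wedge R-1;\mathcal E)\,dv=b\log R,\qquad \int E_vG^2\,dv=\frac{c^2\log R}{4b}. \tag{4}$$

Their product is $(c\log\sqrt R)^2$.

The reason this product is optimal can be described informally. The least favorable perturbation of the residual density has score proportional to $1/r$. After $t$ replicates, the posterior mean of $1/r$ is approximately $\sqrt t\,D(z)/\sigma$, where $z$ is the standardized sum. Its square is at most $t/(c\sigma)^2$, with equality exactly on the boundary $|z|=c$.

## 3. ESTIMATION ALGORITHM

### 3.1 Preliminaries

Let $n$ be the number of subjects. The user chooses a power of two $R\ge4$, an intensity $\lambda\ge1$, and a Lipschitz weight $\omega$ on $\mathbb R^p$ that is bounded away from zero and infinity. The constant $K$ below is the bound in Assumptions 1 and 2.

Let $m_0$ be the smallest power of two not below $\sqrt{\log n}$, and put $m_j=R^jm_0$. Let $M=m_J$ be the first $m_j$ that is at least $(n\log n)^{1/s}$.

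For a subject and a trial value $\beta$, first take $m_0$ preliminary replicates. Let $\tilde{\mathbf x}$ be their mean. Let $\tilde\sigma$ be the sample standard deviation of their values $\mathbf w_j^\top\beta$, truncated to $[1/(2K),2K]$. Each statistic below uses its own fresh replicates of the same subject, with $Z_t=S_t/(\tilde\sigma\sqrt t)$.

*The boundary statistic.* After $m$ replicates, continue with probability $\rho(Z_m)$, and call this event $\mathcal E$. Stop at $T=\min\{t\ge m:|Z_t|\ge c\}$ or at $Rm$, whichever comes first. Put

$$G_m=\frac c{2b}\sqrt{T/m}\,\operatorname{sgn}(S_T)\,1\{\mathcal E,\ T<Rm\}.$$

*The permutation correction.* From $Rm$ replicates compute

$$\Delta_m=g(Z_{Rm})-g(Z_m)-G_m.$$

Let $\bar\Delta_m$ be the average of $\Delta_m$ over $m_0$ independent uniform permutations of these replicates, with a new randomization for $\mathcal E$ each time. By exchangeability, $\bar\Delta_m$ and $\Delta_m$ have the same mean under every error distribution. We show that (3) makes $\bar\Delta_m$ asymptotically negligible.

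*The final statistic.* Choose $a_1,\ldots,a_s$ with $\sum_la_l=1$ and $\sum_la_ll^{-i}=0$ for $1\le i<s$. Put

$$\Lambda_m=\tfrac12\sum_{l=1}^sa_l\operatorname{sgn}(S_{lm})-g(Z_m).$$

This is Richardson extrapolation, which Lemaire and Pagès (2017) introduced into multilevel simulation.

*Screening.* Let $Q_m$ be any of $G_m,\bar\Delta_m,\Lambda_m$, and put $A=\sqrt{\log R}$. At each time $t=1,2,4,\ldots,m$, raise an alarm if

$$|S_t|>A\tilde\sigma(mt)^{1/4}.$$

At each alarm, abandon the computation with probability $3/4$ and return $Q_m^*=0$. If the computation is completed after $\nu$ alarms, return $Q_m^*=4^\nu Q_m$. This is the Russian roulette device of Monte Carlo. Averaging over the abandonment decisions turns $Q_m^*$ into $Q_m$, and $|Q_m^*|^k$ into $4^{(k-1)\nu}|Q_m|^k$.

### 3.2 Basic Algorithm

Start from $\beta^{(1)}=0$. For subject $i=1,\ldots,n$, carry out Steps 1–3 with $\beta=\beta^{(i)}$.

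**Step 1.** Take the preliminary replicates, and put

$$\pi_j=\min\{1,\lambda\,\omega(\tilde{\mathbf x})\,\tilde\sigma\, m_j^{-1/2}\}.$$

Draw independent Bernoulli variables $\delta_j$ and $\delta_j'$ with means $\pi_j$ and $\pi_j/R$.

**Step 2.** Compute

$$\Psi=\tau-\tfrac12+g(Z_{m_0})+\sum_{j=0}^{J-1}\left(\frac{\delta_j}{\pi_j}G^*_{m_j}+\frac{R\delta_j'}{\pi_j}\bar\Delta^*_{m_j}\right)+\frac{\delta_J}{\pi_J}\Lambda_M^*. \tag{5}$$

No measurements are taken for a term whose Bernoulli factor is zero.

**Step 3.** Put $\xi_i=\omega(\tilde{\mathbf x})\tilde{\mathbf x}\Psi$. Let $\beta^{(i+1)}$ be the projection of $\beta^{(i)}+n^{-2/3}\xi_i$ on the ball $\{\|\beta\|\le K+1\}$.

The estimator $\hat\beta_n$ is the average of $\beta^{(i)}$ over $n^{3/4}<i\le n$. The random selection of levels follows Rhee and Glynn (2015), and the averaging follows Polyak and Juditsky (1992).

## 4. ASYMPTOTIC PROPERTIES

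Fix an integer $s\ge2$ and constants $K\ge1$ and $K_k$, $k\ge1$. Let $\mathcal P$ be the class of distributions that satisfy (1) and the next two assumptions.

**Assumption 1.** We have $\|\mathbf x\|\le K$ and $\|\beta_0\|\le K$, and the smallest eigenvalue of $E\mathbf x\mathbf x^\top$ is at least $1/K$. The conditional distribution function $F(y\mid\mathbf x)$ has $y$-derivatives of orders $1,\ldots,s$ bounded by $K$. Moreover, $f(\mathbf x):=F'(\mathbf x^\top\beta_0\mid\mathbf x)\ge1/K$.

**Assumption 2.** Given $(\mathbf x,y)$, the errors $\mathbf u_j$ are independent, with a common distribution that depends only on $\mathbf x$. They have mean zero, and $E(\|\mathbf u_j\|^k\mid\mathbf x)\le K_k$ for every $k$. The conditional standard deviation $\sigma(\mathbf x)$ of $\mathbf u_j^\top\beta_0$ lies in $[1/K,K]$.

**Remark 1.** Assumption 2 allows skewed, discrete and heteroscedastic errors, including mean-one multiplicative log-normal errors. Some covariates may be free of error. No other quantile level is modeled.

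The lower bounds are proved around distributions of the following kind.

**Assumption 3.** The distribution $P_0$ belongs to $\mathcal P$, and its errors are $N(0,\Sigma)$, independent of $(\mathbf x,y)$. Its conditional distribution function $F_0$ also has a bounded $y$-derivative of order $s+1$. The vector $(x_2,\ldots,x_p,y)$ has a density $p_0$ such that $\int p_0^{1/2}<\infty$ and $p_0^{1/96}$ is Lipschitz on $\mathbb R^p$.

**Remark 2.** The last condition asks the covariate density to vanish smoothly at the boundary of $\mathcal X$. The exponent 96 is merely convenient. Examples are location-scale models with normal or $t_\nu$ response errors, $\nu\ge2$, and a scale bounded away from zero, when the covariate density is proportional to $\exp\{-1/(1-|z|^2)\}$ on the unit ball.

Define

$$H=E(\omega f\,\mathbf x\mathbf x^\top),\qquad H_1=E(\omega^2\mathbf x\mathbf x^\top),\qquad \mu=E(\omega f\sigma^2),$$

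where $\omega,f,\sigma$ are evaluated at $\mathbf x$.

**Theorem 1.** *Fix $R$ and $\omega$, and let $1\le\lambda=\lambda_n\le\log^2n$. There is a number $\kappa_R\ge1$, depending only on $R$ and tending to 1 as $R\to\infty$, for which the following holds. Put*

$$\Gamma_n=\tau(1-\tau)H^{-1}H_1H^{-1}+\kappa_R\frac{c^2\log n}{4bs\lambda}H^{-1}.$$

*Then, uniformly over $\mathcal P$,*

$$\sqrt n\,\Gamma_n^{-1/2}(\hat\beta_n-\beta_0)\to N(0,I_p)\ \text{ in distribution},$$

$$nE(\hat\beta_n-\beta_0)(\hat\beta_n-\beta_0)^\top=\Gamma_n+o(\|\Gamma_n\|).$$

*The expected total number of measurements is at most*

$$\{1+C_1(\log R)^{-1/2}+o(1)\}\,\bar N,\qquad \bar N=b\mu\lambda\, n\log n/s,$$

*where $C_1$ depends only on $K$ and $\omega$.*

The asymptotic covariance can be written

$$\frac{\Gamma_n}n=\frac{\tau(1-\tau)}nH^{-1}H_1H^{-1}+\kappa_R\Big(\frac{c\log n}{2s}\Big)^2\frac{\mu H^{-1}}{\bar N}. \tag{6}$$

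The first term is the covariance of weighted quantile regression with $\mathbf x$ observed. The second is the price of measurement error. For $\lambda=1$, the error is of order $\bar N^{-1/2}\log\bar N$.

**Remark 3.** Confidence intervals require no density estimate. Run the algorithm on a fixed number $k\ge2$ of disjoint groups of equal size. The $k$ estimates are independent and asymptotically normal with a common covariance, so the $t_{k-1}$ interval is asymptotically valid.

We now compare the algorithm with all possible procedures. A *design* proceeds in steps. At each step it either recruits a new subject and observes $(y,\mathbf w_1)$, or takes one more replicate of any earlier subject. The choice, and the decision to stop, may depend on all past data and on independent randomization. The total number of steps has some finite deterministic bound.

Let $\mathcal P_\epsilon$ consist of the distributions that have the same covariate and error distributions as $P_0$, have a linear $\tau$th conditional quantile $\mathbf x^\top\beta(P)$, and satisfy

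$$\sup_{\mathbf x,y}|\partial_y^i(F-F_0)(y\mid\mathbf x)|\le\epsilon,\qquad 0\le i\le s.$$

For $\ell\ne0$, put

$$\mathcal R_N(\epsilon)=\inf\ \sup_{P\in\mathcal P_\epsilon}E_P\{\ell^\top\hat\beta-\ell^\top\beta(P)\}^2.$$

The infimum is over all estimators and all designs whose expected number of steps is at most $N$ throughout $\mathcal P_\epsilon$. These procedures may use knowledge of $P_0$.

**Theorem 2.** *Let $P_0$ satisfy Assumption 3, and put $\sigma^2=\beta_0^\top\Sigma\beta_0$.*

*(a) The local minimax risk satisfies*

$$\lim_{\epsilon\downarrow0}\liminf_{N\to\infty}\frac{N\mathcal R_N(\epsilon)}{\log^2N}=\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\frac{N\mathcal R_N(\epsilon)}{\log^2N}=\Big(\frac{c\sigma\|\ell\|_{\mathcal X}}{2s}\Big)^2.$$

*The lower bound holds for every $\epsilon>0$. The algorithm of Section 3 comes arbitrarily close to it, with $\lambda=1$, large $R$ and a suitable weight $\omega$ depending on $P_0$ and $\ell$.*

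*(b) Suppose that only designs with preassigned, possibly unequal, numbers of replicates are allowed. Then for every $\epsilon>0$ the minimax risk is at least a positive constant times $N^{-2s/(2s+1)}$ for large $N$.*

*If $y-\mathbf x^\top\beta_0$ is independent of $\mathbf x$ under $P_0$, both statements remain true when $\mathcal P_\epsilon$ is restricted to distributions whose conditional quantiles are linear at every level.*

For example, with one covariate whose support is an interval of length $d$, the slope has $\|\ell\|_{\mathcal X}=2/d$. A fitted quantile at any point of $\mathcal X$ has $\|\ell\|_{\mathcal X}=1$.

**Corollary 1.** *Under Assumptions 1 and 2, an average of $O(\log^2n)$ replicates per subject gives mean squared error $O(1/n)$. Any average that grows faster than $\log^2n$ allows the limit distribution of the Koenker–Bassett estimator based on the true covariates. Under Assumption 3, with an average of $o(\log^2n)$ replicates per subject, $n$ times the minimax risk over $\mathcal P_\epsilon$ tends to infinity.*

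The first two claims follow from Theorem 1 with $\omega=1$, taking $\lambda=\log n$ and then letting $\lambda/\log n$ diverge slowly. The third follows from Theorem 2(a).

## 5. DISCUSSION

When replicates can be requested sequentially, a regression quantile can be estimated within a logarithmic factor of the parametric rate, with no deconvolution and no model for the errors. Formula (2) gives the exact price of normal measurement error under the conditions of Theorem 2.

The design has a real practical requirement. Although the average number of replicates is small, a few subjects are measured of order $(n\log n)^{1/s}$ times, and their errors must stay conditionally independent. This is plausible for repeated assays of stored specimens, repeated ratings or simulated covariates. It is not plausible for repeated clinic visits. The constant in (2) is approached slowly, since several neglected terms decay only logarithmically. We have not studied finite-sample performance.

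Three questions remain open here. The algorithm takes $s$ as given, and we have not considered adaptation to it. We treat one quantile level, whereas every subject lies close to some hyperplane of the full quantile process. Finally, Theorem 2 does not cover covariate densities that jump at the boundary of their support.

## REFERENCES

Bach F, Moulines E. Non-Asymptotic Analysis of Stochastic Approximation Algorithms for Machine Learning. *Advances in Neural Information Processing Systems* 2011;24.

Breiman L. First Exit Times From a Square Root Boundary. *Proceedings of the Fifth Berkeley Symposium* 1967;2(2):9–16.

Broadie M, Du Y, Moallemi CC. Efficient Risk Estimation via Nested Sequential Simulation. *Management Science* 2011;57:1172–1194.

Carroll RJ, Ruppert D, Stefanski LA, Crainiceanu CM. *Measurement Error in Nonlinear Models.* 2nd ed. Chapman & Hall/CRC; 2006.

Chesher A. Understanding the Effect of Measurement Error on Quantile Regressions. *Journal of Econometrics* 2017;200:223–237.

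Crépey S, Frikha N, Louzi A, Spence J. Adaptive Multilevel Stochastic Approximation of the Value-at-Risk. arXiv:2408.06531; 2024.

Davis B. On the $L^p$ Norms of Stochastic Integrals and Other Martingales. *Duke Mathematical Journal* 1976;43:697–704.

Elfving G. Optimum Allocation in Linear Regression Theory. *Annals of Mathematical Statistics* 1952;23:255–262.

Fan J, Truong YK. Nonparametric Regression With Errors in Variables. *The Annals of Statistics* 1993;21:1900–1925.

Firpo S, Galvao AF, Song S. Measurement Errors in Quantile Regression Models. *Journal of Econometrics* 2017;198:146–164.

Giles MB, Haji-Ali AL. Multilevel Nested Simulation for Efficient Risk Estimation. *SIAM/ASA Journal on Uncertainty Quantification* 2019;7:497–525.

Gill RD, Levit BY. Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound. *Bernoulli* 1995;1:59–79.

He X, Liang H. Quantile Regression Estimates for a Class of Linear and Partially Linear Errors-in-Variables Models. *Statistica Sinica* 2000;10:129–140.

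Koenker R, Bassett G. Regression Quantiles. *Econometrica* 1978;46:33–50.

Lemaire V, Pagès G. Multilevel Richardson–Romberg Extrapolation. *Bernoulli* 2017;23:2643–2692.

Polyak BT, Juditsky AB. Acceleration of Stochastic Approximation by Averaging. *SIAM Journal on Control and Optimization* 1992;30:838–855.

*Replication Counts for Estimating a Distribution of Means.* arXiv:2612.50815.

Rhee CH, Glynn PW. Unbiased Estimation With Square Root Convergence for SDE Models. *Operations Research* 2015;63:1026–1043.

Schennach SM. Quantile Regression With Mismeasured Covariates. *Econometric Theory* 2008;24:1010–1043.

Wang HJ, Stefanski LA, Zhu Z. Corrected-Loss Estimation for Quantile Regression With Covariate Measurement Errors. *Biometrika* 2012;99:405–421.

Wang Y, Baharav TZ, Han Y, Jiao J, Tse D. Beyond the Best: Estimating Distribution Functionals in Infinite-Armed Bandits. *Advances in Neural Information Processing Systems* 2022;35.

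Wei Y, Carroll RJ. Quantile Regression With Measurement Error. *Journal of the American Statistical Association* 2009;104:1129–1143.

## APPENDIX

The standard normal density is $\varphi$. Constants $C$ may depend on the class $\mathcal P$, on $R$, on $\omega$ and on a moment order. Constants $C_0$ depend only on $K$. The symbol $E_{\mathbf x}$ denotes expectation given $\mathbf x$ and the preliminary replicates. Until the proof of Theorem 2, all bounds are uniform over $\mathcal P$ and over $\|\beta\|\le K+1$.

### Lemma A.1

*Identities (3) and (4) hold.*

**Proof.** First take $v=0$. Differentiating $D'=1-zD$ twice gives $D'''+zD''+2D'=0$. Hence

$$(2\pi)^{-1/2}t^{-1}D'(z/\sqrt t)$$

solves the heat equation $\partial_t=\frac12\partial_z^2$. It vanishes at $|z|=c\sqrt t$ and equals $\varphi(z)\rho(z)$ on $(-c,c)$ at $t=1$. By uniqueness for the Dirichlet problem, it is the density of $B_t$ on $\{\mathcal E,T>t\}$.

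Its total mass is $2D(c)/\sqrt{2\pi t}=2/(c\sqrt{2\pi t})$. By symmetry, the exit density on each side is $t^{-3/2}/(2c\sqrt{2\pi})$. Changing measure to drift $v$ gives

$$\operatorname{pr}_v(\mathcal E,\,T\in dt,\,B_T=\pm c\sqrt t)=\frac{\exp(\pm cv\sqrt t-v^2t/2)}{2c\sqrt{2\pi}\,t^{3/2}}\,dt. \tag{A.1}$$

Therefore

$$E_vG=\frac1{2b\sqrt{2\pi}}\int_1^R\sinh(cv\sqrt t)\,e^{-v^2t/2}\,\frac{dt}t. \tag{A.2}$$

Let $\bar g(a)=\int g(z)\varphi(z-a)dz$. Then

$$\bar g'(a)=\frac1{2b\sqrt{2\pi}}\int_{-c}^ce^{az-a^2/2}dz=\frac{\sinh(ca)e^{-a^2/2}}{b\sqrt{2\pi}\,a}.$$

So the right side of (A.2) is $\int_1^R\partial_t\bar g(v\sqrt t)\,dt=\bar g(v\sqrt R)-\bar g(v)$, which proves (3).

Summing (A.1) over both sides and integrating over $v$ gives $e^{c^2/2}c^{-1}t^{-2}dt=b\,t^{-2}dt$. Since $T$ is finite almost surely, $\int\operatorname{pr}_v(\mathcal E,T>t)dv=b/t$. Together with $B_T^2=c^2T$, these two formulas give (4). ∎

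To define $\kappa_R$, let $\nu$ count the integers $i\ge0$ for which $|B_{2^{-i}}|>A2^{-i/4}$, and put

$$\kappa_R=\int E_v(4^\nu G^2)\,dv\Big/\int E_vG^2\,dv .$$

Given $B_1=z$, the count $\nu$ is independent of $G$, and its distribution does not depend on $v$. Also, $G=0$ unless $|z|<c$. If the largest index of an alarm is $i$, then $\nu\le i+1$. Thus, for $|z|<c$ and a standard normal $Z$,

$$1\le E(4^\nu\mid B_1=z)\le1+\sum_{i\ge0}4^{i+1}\operatorname{pr}(|Z|>A2^{i/4}-c).$$

It follows that $\kappa_R$ is finite and tends to 1 as $R\to\infty$.

### Lemma A.2

*Let $m$ be a power of two, and let $Q_m$ be $G_m$, $\bar\Delta_m$ or $\Lambda_m$.*

*(a) For every $k\ge1$, $E_{\mathbf x}|Q_m^*|^k\le Cm^{-1/2}$. The expected number of replicates used by $Q_m^*$ is at most $C\sqrt m$. For $\bar\Delta_m^*$ it is at most $C_0AR\sqrt m$.*

*(b) Along any sequence with $m,m_0\to\infty$, $\beta-\beta_0\to0$ and $\tilde\sigma/\sigma(\mathbf x)\to1$,*

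$$\sqrt m\,E_{\mathbf x}(G_m^*)^2=f(\mathbf x)\sigma(\mathbf x)\,\kappa_R\frac{c^2\log R}{4b}+o(1),\qquad \sqrt m\,E_{\mathbf x}(\bar\Delta_m^*)^2\to0.$$

*The expected number of replicates used by $G_m^*$ is at most*

$$\sqrt m\,\{f(\mathbf x)\sigma(\mathbf x)\,b\log R+C_0A+o(1)\}.$$

**Proof.** *Cost of screening.* Given $\mathbf x$, the residual $r$ is independent of the errors and has density at most $K$. The probability of no alarm at time $t$ is therefore at most $4K^2Am^{1/4}t^{-3/4}$.

Split according to the last checking time without an alarm. The probability of surviving all checks through time $t$ is at most

$$\frac1{4t^2}+\sum_{i\ge0}4^{-i}\cdot4K^2Am^{1/4}(2^{-i}t)^{-3/4}\le C_0Am^{1/4}t^{-3/4}.$$

Summing $t$ times this bound over dyadic $t$ shows that the expected cost up to time $m$ is at most $C_0A\sqrt m$. The probability of going beyond time $m$ is at most $C_0A/\sqrt m$. The cost bounds in (a) follow.

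*Moments.* Condition also on $r$, and put $v=r\sqrt m/\sigma(\mathbf x)$. By Rosenthal's inequality, $(S_t-tr)/\sqrt t$ has bounded moments of every order. An alarm at $t=2^{-i}m$ requires

$$K|v|2^{-3i/4}+2^{-i/4}|S_t-tr|/\sqrt t>1/(2K).$$

Once $2^{3i/4}\ge4K^2|v|$, this has probability at most $C2^{-ki}$, for every $k$. Hence, for each fixed $a>1$, $E_{\mathbf x}(a^\nu\mid r)$ is bounded by a polynomial in $|v|$.

The statistics $G_m,\Delta_m,\Lambda_m$ are bounded. They vanish unless $|S_t-tr|\ge m|r|-C\sqrt m$ for some $t\in\{m,2m,\ldots,sm,Rm\}$. Their conditional moments thus decay faster than any power of $|v|$. By Jensen's inequality, so do those of $\bar\Delta_m$. The Cauchy–Schwarz inequality now gives

$$E_{\mathbf x}(|Q_m^*|^k\mid r)\le C(1+|v|)^{-2}. \tag{A.3}$$

Integrating over $r$ completes (a).

*Limits.* Fix $v$. By the invariance principle for triangular arrays, $S_{\lfloor mt\rfloor}/(\tilde\sigma\sqrt m)$ converges in distribution on $[0,R]$ to Brownian motion with drift $v$. Generate $\mathcal E$ by an independent uniform variable. Then $G$, the truncated exit time and the alarms at finitely many indices are almost surely continuous functionals. Alarms at large indices have uniformly small total probability, by the preceding bound. That bound also gives uniform integrability. Thus

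$$E_{\mathbf x}\{(G_m^*)^2\mid r\}\to E_v(4^\nu G^2).$$

The density of $r$ at $\sigma(\mathbf x)v/\sqrt m$ is $f(\mathbf x)+o(1)$. Dominated convergence, using (A.3) and (4), gives the first formula in (b).

The cost of $G_m^*$ after time $m$ is at most $(T\wedge Rm-m)1\{\mathcal E\}$. The same argument and (4) give the stated cost bound.

*The permutation correction.* Again fix $v$. Let $\Delta_m'$ be the value of $\Delta_m$ after an independent uniform permutation, with a new randomization. Then

$$E_{\mathbf x}(\bar\Delta_m^2\mid r)=E_{\mathbf x}(\Delta_m\Delta_m'\mid r)+O(1/m_0).$$

The first $\lfloor mt\rfloor$ indices in the original order and the first $\lfloor mt'\rfloor$ indices in the permuted order have $mtt'/R+o_p(m)$ members in common.

Apply the multivariate Lindeberg theorem conditionally on the permutation, and use tightness of each path. The two normalized paths converge jointly to Brownian motions with drift $v$ and cross-covariance $tt'/R$. Such paths have the same endpoint $B_R$ and are conditionally independent given it. Consequently,

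$$E_{\mathbf x}(\Delta_m\Delta_m'\mid r)\to E_v\big[\{E(\Delta\mid B_R)\}^2\big],\qquad \Delta=g(B_R/\sqrt R)-g(B_1)-G.$$

The bounded function $E(\Delta\mid B_R)$ does not depend on $v$. By (3), it has mean zero for every $v$. Completeness of the normal location family forces it to vanish.

Hence $\bar\Delta_m\to0$ in conditional mean square. Since $\bar\Delta_m$ is bounded and $4^\nu$ has bounded conditional moments, $E_{\mathbf x}\{(\bar\Delta_m^*)^2\mid r\}\to0$. Dominated convergence using (A.3) finishes the proof. ∎

### Lemma A.3

*Let $\xi=\omega(\tilde{\mathbf x})\tilde{\mathbf x}\Psi$ be computed at a fixed $\beta$, and put $V_n=1+\log n/\lambda$.*

*(a) The mean is*

$$E\xi=E[\omega(\tilde{\mathbf x})\tilde{\mathbf x}\{\tau-F(\mathbf x^\top\beta\mid\mathbf x)\}]+O\{(n\log n)^{-1/2}\}.$$

*(b) We have $E\|\xi\|^2\le CV_n$, and $E\|\xi\|^k\le CM^{(k-2)/2}$ for $k=3,4,6$. The expected cost is at most $C\lambda\log n$.*

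*(c) As $n\to\infty$ and $\beta-\beta_0\to0$,*

$$E\xi\xi^\top=H\Gamma_nH+o(V_n),$$

*and the expected cost is at most $\{1+C_1(\log R)^{-1/2}+o(1)\}\,b\mu\lambda\log n/s$.*

**Proof.** Condition on $(\mathbf x,y)$ and the preliminary replicates. Screening and Bernoulli selection preserve means, and $G_m+\bar\Delta_m$ has the mean of $g(Z_{Rm})-g(Z_m)$. The conditional mean of (5) therefore telescopes to

$$\bar\Psi=\tau-\sum_{l=1}^sa_l\operatorname{pr}(S_{lM}<0\mid\mathbf x,y).$$

This does not depend on the preliminary replicates.

Let $\bar{\mathbf u}_t$ be the mean of $t$ errors. Then

$$\operatorname{pr}(S_t<0\mid\mathbf x)=E\{F(\mathbf x^\top\beta+\bar{\mathbf u}_t^\top\beta\mid\mathbf x)\mid\mathbf x\}.$$

Expand $F$ to order $s-1$. The remainder has expectation $O(t^{-s/2})$. For $1\le i<s$, the $i$th conditional moment of $\bar{\mathbf u}_t^\top\beta$ is a polynomial in $1/t$ of degree less than $i$, with no constant term. The weights $a_l$ cancel all these terms. Since $M^{-s/2}\le(n\log n)^{-1/2}$, part (a) follows.

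The terms of (5) are independent under the same conditioning. Hence $E_{\mathbf x}\Psi^2$ is $E_{\mathbf x}\bar\Psi^2$ plus the sum of their expected conditional variances. We evaluate these in turn.

The variable $\bar\Psi$ is bounded and approaches $\tau-1\{r<0\}$ in mean square. The term $g(Z_{m_0})$ contributes $O(m_0^{-1/2})$, because it differs from $\operatorname{sgn}(r)/2$ with probability of that order. Next,

$$\pi_j^{-1}=\sqrt{m_j}\big/\{\lambda\omega(\tilde{\mathbf x})\tilde\sigma\}+O(1).$$

By Lemma A.2(a), the sum of all squared conditional means of the remaining terms is $O(m_0^{-1/2})$, as is the total effect of the $O(1)$ remainders. The last term of (5) contributes $O(1/\lambda)+o(1)$. Therefore

$$E_{\mathbf x}\Psi^2=\tau(1-\tau)+\sum_{j<J}\frac{\sqrt{m_j}\,E_{\mathbf x}\{(G^*_{m_j})^2+R(\bar\Delta^*_{m_j})^2\}}{\lambda\,\omega(\tilde{\mathbf x})\,\tilde\sigma}+O(\|\beta-\beta_0\|)+o(V_n). \tag{A.4}$$

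We have $J\log R\sim\log n/s$, so (A.4) is at most $CV_n$. Also, $\tilde{\mathbf x}-\mathbf x\to0$ in every $L^k$, and $\tilde\sigma/\sigma(\mathbf x)\to1$ in probability when $\beta-\beta_0\to0$. Multiply (A.4) by $\omega(\tilde{\mathbf x})^2\tilde{\mathbf x}\tilde{\mathbf x}^\top$, take expectations and apply Lemma A.2(b). This gives

$$E\xi\xi^\top=\tau(1-\tau)H_1+\kappa_R\frac{c^2\log n}{4bs\lambda}H+o(V_n),$$

as claimed in (c).

Since $\pi_j\ge m_j^{-1/2}/C$, each term at level $j$ has $k$th absolute moment at most $Cm_j^{(k-2)/2}$. Minkowski's inequality and geometric summation give the higher moments in (b).

Finally, multiply the costs in Lemma A.2 by the selection probabilities. Each level costs at most $C\lambda$. In the limit of part (c), each level $j<J$ costs at most

$$\lambda\{b\mu\log R+C_0A\sup\omega+o(1)\}.$$

The preliminary replicates, the base term and the last term together cost $2m_0+O(\lambda)=o(\lambda\log n)$. Since $A=\sqrt{\log R}$ and $\mu\ge K^{-3}\inf\omega$, both cost bounds follow. ∎

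### Proof of Theorem 1

We follow the usual moment argument for averaged stochastic approximation (Polyak and Juditsky 1992; Bach and Moulines 2011), keeping track of the growing moments of $\xi$. Put $\alpha=n^{-2/3}$, $e_n=(n\log n)^{-1/2}$ and $d_i=\beta^{(i)}-\beta_0$. Let $\bar\xi_i$ be the mean of $\xi_i$ given the past.

By Lemma A.3(a) and Assumption 1,

$$\bar\xi_i=-H_nd_i+O(\|d_i\|^2+e_n),\qquad H_n=E\{\omega(\tilde{\mathbf x})\tilde{\mathbf x}\mathbf x^\top f(\mathbf x)\}=H+o(1). \tag{A.5}$$

The conditional density is at least $1/(2K)$ within distance $1/(2K^2)$ of $\mathbf x^\top\beta_0$, and $\mathbf x^\top d_i$ is bounded. Hence

$$\mathbf x^\top d_i\,\{F(\mathbf x^\top\beta^{(i)}\mid\mathbf x)-\tau\}\ge(\mathbf x^\top d_i)^2/C.$$

Replacing $\omega(\tilde{\mathbf x})\tilde{\mathbf x}$ by $\omega(\mathbf x)\mathbf x$ changes $d_i^\top\bar\xi_i$ by $o(1)\|d_i\|^2$. Thus, for some $a>0$ and all large $n$,

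$$d_i^\top\bar\xi_i\le-a\|d_i\|^2+Ce_n\|d_i\|.$$

Projection does not increase the distance to $\beta_0$, so

$$\|d_{i+1}\|^4\le\|d_i\|^4+4\alpha\|d_i\|^2d_i^\top\xi_i+8\alpha^2\|d_i\|^2\|\xi_i\|^2+3\alpha^4\|\xi_i\|^4 .$$

For large $n$ we have $e_n^2\le\alpha$ and $\alpha M\le1$. Lemma A.3(b) and Young's inequality give

$$E\|d_{i+1}\|^4\le(1-a\alpha)E\|d_i\|^4+C\alpha^3V_n^2 .$$

Therefore

$$E\|d_i\|^4\le C\alpha^2V_n^2\qquad(i>n^{3/4}). \tag{A.6}$$

Write $d_{i+1}=d_i+\alpha(\xi_i+\eta_i)$, where $\eta_i$ is the effect of projection. Then $\|\eta_i\|\le\|\xi_i\|$, and $\eta_i=0$ unless $\|d_i\|>1/2$ or $\alpha\|\xi_i\|>1/2$. For $i>n^{3/4}$ it follows that

$$E\|\eta_i\|^2\le C\alpha^2V_n^3+C\alpha^4M^2=o(1/n).$$

By (A.5),

$$H_nd_i=(\xi_i-\bar\xi_i)+\eta_i-(d_{i+1}-d_i)/\alpha+O(\|d_i\|^2+e_n).$$

Average over $n^{3/4}<i\le n$. By (A.6), the telescoping term has $L^2$ norm $O(n^{-2/3}V_n^{1/2})$, and the quadratic term has $L^2$ norm $O(\alpha V_n)$. Since $V_n\le1+\log n$, we conclude that $H_n(\hat\beta_n-\beta_0)$ is the average of the martingale differences $\xi_i-\bar\xi_i$, up to $o(n^{-1/2})$ in $L^2$.

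By Lemma A.3(b), Lemma A.3(c) and (A.6), their conditional covariances equal $H\Gamma_nH+o(V_n)$ in $L^1$, uniformly in $i$. The eigenvalues of $\Gamma_n$ are of exact order $V_n$. This proves the mean squared error formula.

The third-moment Lyapunov ratio is $O(\sqrt{M/n})$, which tends to zero. The martingale central limit theorem gives asymptotic normality.

The first $n^{3/4}$ subjects have negligible total cost by Lemma A.3(b). Lemma A.3(c) and (A.6) bound the cost of the others. All steps hold along arbitrary sequences in $\mathcal P$, which proves uniformity. ∎

### Preliminaries for the Lower Bounds

Assumption 3 is now in force, and constants may depend on $P_0$ and $\ell$. From here on $r=y-\mathbf x^\top\beta_0$.

Let $k(\cdot)$ be smooth, even and nonincreasing on $[0,\infty)$, with $k=1$ on $[0,1/2]$ and $k=0$ on $[1,\infty)$. For $0<2h\le h_0\le1$, define

$$\psi(r)=\frac{k(r/h_0)-k(r/h)}r,\qquad \chi(r)=\int_r^\infty\psi(u)\,du .$$

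The function $\psi$ is odd and supported in $[-h_0,h_0]$. It satisfies

$$0\le r\psi(r)\le1,\qquad |\psi^{(i)}(r)|\le C(|r|+h)^{-i-1}.$$

The function $\chi$ is even. Frullani's integral gives $\chi(0)=L:=\log(h_0/h)$, and

$$0\le\chi(r)\le\min\{L,\log_+(h_0/|r|)\}.$$

Put $\mathbf v=\Sigma\beta_0/\sigma^2$ and $\mathbf x_*=\mathbf x+\mathbf vr$. We reveal $\mathbf x_*$ when a subject is recruited, which can only help the statistician. Given $(\mathbf x_*,y)$, the residual $r$ has $P_0$-density proportional to

$$q(u)=p_0(\mathbf x_*-\mathbf vu,\,y).$$

The vector $\mathbf u_j-\mathbf v\mathbf u_j^\top\beta_0$ is independent of $\mathbf u_j^\top\beta_0$. So, given $(\mathbf x_*,y)$, the first $t$ replicates carry information about $r$ only through

$$\bar r_t=t^{-1}\sum_{j\le t}(y-\mathbf w_j^\top\beta_0),$$

which is $N(r,\sigma^2/t)$ given $r$. Define

$$U_t=E_0\{\psi(r)\mid\mathbf x_*,y,\mathbf w_1,\ldots,\mathbf w_t\}.$$

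### Lemma A.4

*We have $E_0U_t^2\le Ch_0t$. Moreover, for every $\eta>0$, as $h_0\to0$ and uniformly in $h$,*

$$E_0\sup_{t\ge1}\Big\{U_t^2-\frac{(1+\eta)\,t}{c^2\sigma^2}\Big\}_+\to0 .$$

**Proof.** The posterior density of $r$ is proportional to $q\varphi_t$, where $\varphi_t$ is the $N(\bar r_t,\sigma^2/t)$ density. Since $\psi=-\chi'$, integration by parts shows that $U_t$ is the posterior mean of

$$\chi(r)\{q'(r)/q(r)+t(\bar r_t-r)/\sigma^2\}.$$

Assumption 3 gives $|q'/q|\le Cq^{-1/96}$ almost everywhere on $\{q>0\}$. It also implies that $p_0$ is bounded. Since $\mathcal X$ is bounded and $\int\chi^i\le Ch_0$, Jensen's inequality gives

$$E_0U_t^i\le Ch_0t^{i/2},\qquad i=2,4. \tag{A.7}$$

Next, for $z\ge0$,

$$\int_0^\infty\{\varphi(u-z)-\varphi(u+z)\}\frac{du}u=D(z).$$

To verify this, multiply both sides by $e^{z^2/2}$. Both then vanish at zero and have derivative $e^{z^2/2}$. The integrand is nonnegative, $\psi$ is odd and $0\le u\psi(u)\le1$. After rescaling, we obtain

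$$\Big|\int\psi\varphi_t\Big|\le\frac{\sqrt t}\sigma\,\big|D(\sqrt t\,\bar r_t/\sigma)\big|\le\frac{\sqrt t}{c\sigma}. \tag{A.8}$$

It remains to control the factor $q$. Let

$$\mathcal A_t=\{p_0(\mathbf x,y)^{1/96}\ge t^{-1/8},\ |\bar r_t-r|\le t^{-1/4}\}.$$

Since $\operatorname{pr}_0\{p_0(\mathbf x,y)<t^{-12}\}\le t^{-6}\int p_0^{1/2}$, we have $\operatorname{pr}_0(\mathcal A_t^c)\le Ct^{-6}$.

On $\mathcal A_t$, for large $t$, the Lipschitz condition gives $q(\bar r_t)^{1/96}\ge t^{-1/8}/2$. The function $\tilde q=q/q(\bar r_t)$ then satisfies

$$|\tilde q'(u)|\le Ct^{1/8}(1+t^{1/8}|u-\bar r_t|)^{95}.$$

Consequently $\vartheta=(\tilde q-1)\varphi_t$ has $\|\vartheta\|_1\le Ct^{-3/8}$ and $\|\vartheta'\|_\infty\le Ct^{5/8}$. Split the next integral at $|u|=t^{-1/2}$, and use the oddness of $\psi$ on the inner part:

$$\Big|\int\psi\vartheta\Big|\le2t^{-1/2}\|\vartheta'\|_\infty+t^{1/2}\|\vartheta\|_1\le Ct^{1/8}.$$

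Now

$$U_t=\Big(\int\psi\varphi_t+\int\psi\vartheta\Big)\Big/\Big(1+\int\vartheta\Big).$$

By (A.8), there is a $t_0$, depending on $\eta$ but not on $h$ or $h_0$, such that $U_t^2\le(1+\eta)t/(c\sigma)^2$ on $\mathcal A_t$ for all $t\ge t_0$. By (A.7), the expectation in the lemma is at most

$$\sum_{t<t_0}E_0U_t^2+\sum_{t\ge t_0}(E_0U_t^4)^{1/2}\operatorname{pr}_0(\mathcal A_t^c)^{1/2}\le Ch_0t_0^2+Ch_0^{1/2}.$$

This tends to zero. ∎

### Proof of Theorem 2

*A least favorable family.* Choose $\gamma$ attaining $\|\ell\|_{\mathcal X}$, and write $a=\mathbf x^\top\gamma\in[-1,1]$. For $|\theta|\le\theta_0$, let $P_\theta$ be obtained from $P_0$ by replacing $y$ with

$$y+\theta a\chi(r).$$

Below, $h_0\to0$, $\theta_0L/h\to0$, and $\theta_0h^{-s}$ is smaller than a constant that depends on $\epsilon$.

The map $r\mapsto r+\theta a\chi(r)$ is then increasing, and it is the identity outside $[-h_0,h_0]$. Hence

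$$\beta(P_\theta)=\beta_0+\theta L\gamma. \tag{A.9}$$

This map and its inverse differ from the identity by $O(\theta_0h^{-s})$ in all derivatives of orders $0,\ldots,s$. Because $F_0$ has $s+1$ bounded derivatives, $P_\theta\in\mathcal P_\epsilon$ for large $N$.

If $r$ is independent of $\mathbf x$ under $P_0$, every conditional quantile under $P_\theta$ is linear in $\mathbf x$. The lower bounds therefore also hold in the restricted class. The upper bound holds there because the class is smaller.

*The score.* Let $f_0(\cdot\mid\mathbf x)$ be the density of $r$ under $P_0$, and let $z$ solve $z+\theta a\chi(z)=r$. Under $P_\theta$, the density of $r=y-\mathbf x^\top\beta_0$ is

$$f_0(z\mid\mathbf x)\big/\{1-\theta a\psi(z)\}.$$

On $[-h_0,h_0]$, $f_0$ is bounded below and has a bounded derivative, and $|z-r|\le\theta_0L=o(h)$. Thus

$$dP_\theta/dP_0=1+O(\theta_0/h). \tag{A.10}$$

Since $\partial z/\partial\theta=-a\chi(z)/\{1-\theta a\psi(z)\}$, the score for $(\mathbf x,y)$ is

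$$a\psi(r)+O\{\chi(z)+\theta_0L(|r|+h)^{-2}\}\,1\{|r|\le h_0\}.$$

Let $a_*$ be $\mathbf x_*^\top\gamma$ truncated to $[-1,1]$. It is observed, and $|a-a_*|\le C|r|$. The score is therefore $a_*\psi(r)$ plus a remainder of $L^2$ norm at most $Ce$, where

$$e^2=h_0+\theta_0^2L^2h^{-3}.$$

By (A.10), the posterior means of $\psi(r)$ under $P_\theta$ and $P_0$ differ by at most $C\theta_0/h$ times the posterior mean of $|\psi(r)|$. The $L^2$ norm of $(\theta_0/h)\psi(r)$ is also at most $Ce$.

*Information in an adaptive design.* Let $T_i$ be the final number of replicates of subject $i$. The likelihood of the whole record is a product of the subjects' likelihoods and of design factors that do not involve $\theta$. Its score is the sum, over recruited subjects, of the posterior means of their complete-data scores.

Each summand, set to zero before recruitment, is a martingale in the step number. At each step only one summand changes. The summands are therefore orthogonal, and the Fisher information $\mathcal I(\theta)$ is the sum of their second moments.

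The decision to recruit a subject is independent of that subject's variables, and the expected number recruited is at most $N$. Using the remainder bounds above, Jensen's inequality, Minkowski's inequality and $|a_*|\le1$, we obtain

$$\mathcal I(\theta)^{1/2}\le\Big(E_\theta\sum_{i:\,T_i\ge1}U_{i,T_i}^2\Big)^{1/2}+Ce\sqrt N. \tag{A.11}$$

We use the van Trees inequality (Gill and Levit 1995). With the squared-cosine prior on $[-\theta_0,\theta_0]$, it bounds the Bayes mean squared error for $\theta$ below by $\{\sup_\theta\mathcal I(\theta)+\pi^2/\theta_0^2\}^{-1}$. By (A.9), every procedure has

$$\sup_{|\theta|\le\theta_0}E_\theta\{\ell^\top\hat\beta-\ell^\top\beta(P_\theta)\}^2\ge\frac{L^2\|\ell\|_{\mathcal X}^2}{\sup_\theta\mathcal I(\theta)+\pi^2/\theta_0^2}. \tag{A.12}$$

*The lower bound in (a).* Take

$$\theta_0=N^{-1/2}\log N,\qquad h=(\theta_0\log N)^{1/s},\qquad h_0=1/\log N.$$

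Then $L\sim\log N/(2s)$ and $\theta_0h^{-s}\to0$. Since $s\ge2$, we also have $\theta_0L/h\to0$ and $e\to0$.

Apply Lemma A.4 to each recruited subject, using (A.10) and the independence of recruitment. Uniformly over designs and over $\theta$,

$$E_\theta\sum_{i:\,T_i\ge1}U_{i,T_i}^2\le\frac{1+\eta}{c^2\sigma^2}\,E_\theta\sum_iT_i+o(N)\le\frac{(1+\eta)N}{c^2\sigma^2}+o(N).$$

Insert this into (A.11) and (A.12), and note that $\theta_0^{-2}=o(N)$. Letting $\eta\downarrow0$ proves the lower bound.

*Part (b).* Take $h=N^{-1/(2s+1)}$, $h_0=2h$ and $\theta_0=\epsilon'h^s$, with $\epsilon'>0$ small enough. Then $L=\log2$ and $e^2\le Ch$. The $T_i$ are now deterministic. The first bound of Lemma A.4, together with (A.10) and (A.11), gives $\mathcal I(\theta)\le CNh$. The right side of (A.12) is therefore at least a positive constant times $N^{-2s/(2s+1)}$.

*The upper bound in (a).* Elfving's (1952) theorem states that

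$$\|\ell\|_{\mathcal X}^2=\inf_\zeta\ \ell^\top\Big(\int\mathbf x\mathbf x^\top d\zeta\Big)^{-1}\ell,$$

where $\zeta$ ranges over the probability measures on $\mathcal X$ with nonsingular moment matrix. Finitely supported measures suffice.

Under $P_0$, we have $\mu H^{-1}=\sigma^2(\int\mathbf x\mathbf x^\top d\zeta_\omega)^{-1}$, where $\zeta_\omega$ is the probability measure proportional to $\omega f\,dP_0$. Take $\omega$ to be a small positive constant plus narrow Lipschitz bumps at the support points of a nearly optimal $\zeta$. With suitable heights, this makes $\ell^\top\mu H^{-1}\ell$ arbitrarily close to $\sigma^2\|\ell\|_{\mathcal X}^2$. Fix such an $\omega$.

For small $\epsilon$, all members of $\mathcal P_\epsilon$ satisfy Assumptions 1 and 2 with $2K$ in place of $K$. Their values of $\beta$, $H$ and $\mu$ are within $O(\epsilon)$ of those under $P_0$. Take $\lambda=1$, and choose $n$ as large as the cost bound of Theorem 1 allows, uniformly over $\mathcal P_\epsilon$.

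Then $n\asymp N/\log N$, so $\log n\sim\log N$ and the first term of (6) is $o(\log^2N/N)$. Theorem 1 gives

$$\limsup_{N\to\infty}\frac{N\mathcal R_N(\epsilon)}{\log^2N}\le\{1+O(\epsilon)\}\,\kappa_R\{1+C_1(\log R)^{-1/2}\}\Big(\frac c{2s}\Big)^2\ell^\top\mu H^{-1}\ell,$$

with $\mu$ and $H$ evaluated at $P_0$. Let $\epsilon\downarrow0$, then let $R\to\infty$, and finally optimize over $\omega$. This completes the proof. ∎
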